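# The Cost of a Dense Baseline in Testing High-dimensional Differential Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Zhang (2016) showed that a sparse difference of two correlation matrices can be estimated at the same rate whether or not the two matrices are sparse. We ask whether this also holds for detecting the difference, and show that it does not. For two Gaussian samples of size $n$ in dimension $p$, and a difference with at most $s$ nonzero entries per row, the squared minimax separation in the Frobenius norm is of order $(ps/n)\{1+\log(p/s)/\log n\}$. With a sparse baseline it is of order $ps/n$. The upper bound is attained in polynomial time by removing hubs and then applying a product statistic of growing order. The lower bound hides the difference behind many weakly correlated modules. Approximately sparse differences, unequal sample sizes, sub-Gaussian distributions and differential covariance matrices are also treated.

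## 1 Introduction

Differential co-expression analysis compares the correlations among genes under two biological conditions. A disease may alter few of the correlations of any one gene. The networks being compared, however, are often dense, because hub genes are correlated with large parts of the genome.

Cai and Zhang (2016) formalized this situation. One observes two independent $p$-dimensional samples of sizes $n_1,n_2$, with correlation matrices $R_1,R_2$. The difference $D=(d_{ij})=R_1-R_2$ is approximately sparse, in the sense that the pair belongs to

$$\mathcal G_q(s_0)=\Big\{(R_1,R_2): R_t\succeq0,\ \operatorname{diag}(R_t)=1,\ \max_i\sum_j|d_{ij}|^q\le s_0\Big\},\qquad 0\le q<1,$$

where $0^0=0$. Nothing is assumed about the baseline $R_2$. Put $n=\min(n_1,n_2)$ and $N=n_1+n_2$. Under growth conditions, they obtained the minimax rate $ps_0(\log p/n)^{1-q/2}$ for estimating $D$ in squared Frobenius norm. Their lower bound uses $R_2=I_p$, so a dense baseline costs nothing in estimation.

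This paper determines what it costs in detection. We test

$$H_0:R_1=R_2\qquad\text{against}\qquad H_1:(R_1,R_2)\in\mathcal G_q(s_0),\ \|D\|_F\ge\rho. \tag{1}$$

Unless stated otherwise, the samples are Gaussian with unknown means and unknown positive variances. The *total error* of a test is the sum of its maximal type I and type II error probabilities. Fix $\gamma\in(0,1)$, and let $\rho_*$ be the infimum of those $\rho$ for which some test has total error at most $\gamma$.

Existing tests do not determine $\rho_*$, even for $q=0$. Maximum-type tests (Cai, Liu and Xia, 2013; Cai and Zhang, 2016; Chang et al., 2017; Zhou et al., 2019) detect an entry of order $(\log p/n)^{1/2}$. This is optimal in the maximum norm, but in (1) it requires $\rho^2\gtrsim ps_0\log p/n$. Quadratic statistics such as that of Li and Chen (2012) have null fluctuations of order $\operatorname{tr}(R_2^2)/n$, which can reach $p^2/n$. Fan, Rigollet and Wang (2015) studied functionals and detection for a single sparse correlation matrix. For a sparse normal mean, Wang, Yang and Tsybakov (2024) showed that testing is as hard as estimation when the noise correlation is unknown and unrestricted. One might expect the same here.

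The answer for Gaussian samples is different. For $q=0$ and $n_1\asymp n_2$, our results are as follows.

| Distributions | Baseline | Order of $\rho_*^2$ |
|---|---|---|
| Gaussian | sparse | $ps_0/n$ |
| Gaussian | arbitrary | $(ps_0/n)\{1+\log(p/s_0)/\log n\}$ |
| sub-Gaussian marginals | arbitrary | $(ps_0/n)\{1+\log(p/s_0)\}$ |

Thus, for Gaussian data and $q=0$, a dense baseline is free exactly when $p/s_0$ is bounded by a power of $n$. For $q>0$ its cost can be polynomial in $n$.

Our test builds on two known ideas. U-statistics for sums of higher powers were developed by He et al. (2021), for fixed orders and under dependence conditions. Transforming the data to weaken dependence was studied by Hall and Jin (2010), Aoshima and Yata (2018) and Wang (2026) for means, and Shu and Zhu (2026) use common linear transformations in covariance testing. Here the transformation must work for every baseline, although $p$ may be exponential in a power of $n$. The lower bound plants a hidden matching, as in the broken sample problem (Bai and Hsing, 2005; Jiao, Wu and Xu, 2025). The new ingredient is a baseline that masks the matching beyond its usual detection threshold.

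Section 2 constructs the test and Section 3 states the upper and lower bounds. Section 4 treats related problems. The proofs are collected in the Appendix.

## 2 Testing of Differential Correlation Matrix

Throughout, we assume

$$p\ge2,\qquad 1\le s_0\le p,\qquad \log p\le n^{1/3},\qquad n\ge n_0. \tag{2}$$

The positive constants $n_0,c,C$ depend only on $\gamma$, and $c,C$ may change between occurrences. For a matrix $M$, write $\|M\|$ for the spectral norm and $\|M\|_k$ for the entrywise $\ell_k$ norm. Write $\|M\|_{(K)}$ for the Euclidean norm of its $K$ largest entries in absolute value. The entrywise product is denoted by $\circ$. Define

$$\kappa(m)=1+\frac{\log(p/s_0)}{\log m},\qquad \psi(m)=\min\Big\{ps_0\Big(\frac{\kappa(m)}n\Big)^{1-q/2},\ \frac{p^2}n\Big\}.$$

The reasoning behind the test is easiest to see when the variances are known and $D$ has at most $s$ nonzero entries per row. Multiplying estimates from $k$ independent batches gives an unbiased estimate of $\sum d_{ij}^k$. Under $H_0$ its $k$th root is at most of order $(k/n)^{1/2}\|R_2\|_k$. Under $H_1$ we have $\|D\|_k\ge(ps)^{1/k-1/2}\|D\|_F$. This suggests that $\|D\|_F^2\gtrsim psk/n$ is detectable whenever $\|R_2\|_k\lesssim(ps)^{1/k}$. We transform the data so that the last condition holds with $k\asymp\kappa(n)$, while changing $D$ only moderately.

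Set $m=n$ and

$$\delta=m^{-1/20},\quad k=2\lceil20\kappa(m)\rceil,\quad \tau=(k/n)^{1/2},\quad s=\min\{p,\lceil s_0\tau^{-q}\rceil\},\quad \lambda=96s.$$

Keep $n$ observations from each sample. Remove the means by taking differences of disjoint pairs, divided by $\sqrt2$. Split each resulting sample into four equal parts, one for each step below, discarding any remainders. Sample covariances in these steps are computed with the known mean zero.

**Step 1 (Rescaling).** Within each sample, divide each variable by its root mean square in the first part. Conditionally on that part, the remaining observations have covariance $S_t=B_tR_tB_t$, where $B_t$ is diagonal. Let $e_t$ be the diagonal of $B_t^2-I_p$. The average of one observation from each sample, called a *pooled observation*, has covariance $S=(S_1+S_2)/4$.

**Step 2 (Removing hubs).** Split the pooled observations of the second part into $T=\lceil12\delta^{-3}\rceil$ equal batches. Start with $W=I_p$, and use a fresh batch in each round of the following procedure.

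1. Compute the sample covariance $\hat G=(\hat g_{il})$ of the batch after multiplication by $W$. Set $\mathcal I=\{1,\dots,p\}$.
2. Look for $i\in\mathcal I$ with $\sum_{l\in\mathcal I}\hat g_{il}^2\,1\{|\hat g_{il}|\ge\delta\}\ge\lambda$. If there is one, add indices $l\in\mathcal I$ with $|\hat g_{il}|\ge\delta$ to a new set $J$ until $\sum_{l\in J}\hat g_{il}^2\ge\lambda$, and delete $J$ from $\mathcal I$. Repeat until no such $i$ remains.
3. If $|\mathcal I|\ge(1-\delta)p$, stop and return $(W,\mathcal I)$. Otherwise let $u_J$ be a leading unit eigenvector of $\hat G_{JJ}$, padded with zeros, for each set $J$ of this round. Replace $W$ by $(I_p-\sum_Ju_Ju_J^\top)W$.

If no round stops, return $I_p$ and all indices. Denote the rows of the returned $W$ by $w_j^\top$.

**Step 3 (Weights).** Some rows of $W$ may amplify the scale errors $e_t$, and these rows are given less weight. From the third part, use $8k$ pooled observations to form a sample covariance $\hat S$. Split the rest into $L=\lceil\log(pn)\rceil$ groups, giving half to the first group and equal shares to the others. Split each group into $8k$ equal batches.

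In each batch, let $\hat e_t$ be the vector of mean squares of sample $t$, minus one. Let $\hat H_d$ be the average of $\hat e_1\hat e_1^\top+\hat e_2\hat e_2^\top$ over the batches of group $d$. Define $h_j\ge1$ and $\omega_{ij}$ by

$$h_j^2=1+\tau^{-2}\sum_{d=1}^L(\log n)^{d-1}\,w_j^\top(\hat S\circ\hat H_1\circ\cdots\circ\hat H_d)w_j,\qquad \omega_{ij}=\max(h_i,h_j)^{2-k}.$$

**Step 4 (Product statistic).** Split the last part of sample $t$ into $k$ equal batches, with sample covariances $\hat S_{t1},\dots,\hat S_{tk}$. Put

$$U=\sum_{i,j\in\mathcal I}\omega_{ij}\prod_{a=1}^k\big[W(\hat S_{1a}-\hat S_{2a})W^\top\big]_{ij}.$$

Let $\hat R_1,\hat R_2$ be the sample correlation matrices of the original data, and let $K=\lfloor2\delta ps\rfloor$. The test $\Psi_A$ rejects $H_0$ if

$$|U|^{1/k}>A\tau(ps)^{1/k}\qquad\text{or}\qquad\|\hat R_1-\hat R_2\|_{(K)}>A\tau(ps)^{1/2}. \tag{3}$$

The second statistic detects differences concentrated on the discarded variables. The whole test runs in polynomial time.

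When the variances are known, we use a simpler version $\Psi_A^0$. It keeps both samples in full, sets $m=N$, and divides by the true standard deviations. It runs Step 2 on the larger sample alone and takes all $h_j=1$.

## 3 Theoretical Properties

### 3.1 Rate Optimality of the Test

The guarantees below are uniform over all baselines, including singular ones.

**Theorem 3.1 (Upper bound).** *Assume (2). There are constants $A,C$, depending only on $\gamma$, such that $\Psi_A$ has total error at most $\gamma$ whenever $\rho^2\ge C\psi(n)$. If the variances are known, $\Psi_A^0$ has total error at most $\gamma$ whenever $\rho^2\ge C\psi(N)$.*

The next theorem shows that the factor $\kappa$ cannot be removed.

**Theorem 3.2 (Lower bound).** *Assume (2). Then $\rho_*^2\ge c\psi(N)$, even if the means and variances are known.*

Consequently, if $N$ is bounded by a fixed power of $n$, then

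$$\rho_*^2\asymp\min\left\{ps_0\left[\frac1n\Big(1+\frac{\log(p/s_0)}{\log N}\Big)\right]^{1-q/2},\ \frac{p^2}n\right\}. \tag{4}$$

With known variances, (4) holds without any restriction on $N$.

**Remark 3.1.** The estimation rate depends only on the smaller sample, whereas (4) depends on both. With known variances, a control sample of size $p^{a}$, for any fixed $a>0$, removes the logarithmic factor.

**Remark 3.2.** For $q=0$ and $s_0=1$, the baseline used in Theorem 3.2 has off-diagonal entries $0$ and $1/(8N)$. These are far below the sampling error of a correlation. Their effect is collective. When the genes are viewed as points in $\mathbb R^N$, they mask the contribution of $D$ to the empirical moments up to a degree of order $\log p/\log N$.

**Remark 3.3.** If the variances are unknown and $N$ exceeds every power of $n$, our bounds can differ by a factor of order at most $\log N/\log n$. We do not close this gap. The test takes $q$ and $s_0$ as inputs. Its constants and its sample splitting are chosen to establish the rate, and we make no claim about its performance in small samples.

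## 4 Other Related Problems

In this section $\rho_*$ is defined as before, relative to the model under discussion. Condition (2) remains in force.

### 4.1 Testing with a Sparse Baseline

The following result is the benchmark for (4).

**Proposition 4.1.** *Restrict both hypotheses in (1) to baselines with $\max_i\sum_j|(R_2)_{ij}|^q\le s_0$. Then $\rho_*^2\asymp ps_0/n$.*

Whenever (4) holds, dropping this restriction therefore multiplies $\rho_*^2$ by a factor of order $\min\{n^{q/2}\kappa(N)^{1-q/2},\,p/s_0\}$.

### 4.2 Testing with Sub-Gaussian Marginals

The estimation theory of Cai and Zhang needs only sub-Gaussian marginals and a lower bound on the variances of products. Under assumptions of this kind, the division by $\log N$ is lost.

**Proposition 4.2.** *Let $q=0$. Allow all distributions whose standardized coordinates satisfy $\mathbb Ee^{Y_i^2/4}\le2$ and $\operatorname{var}(Y_iY_j)\ge1$ for all $i,j$. Then $\rho_*^2\asymp ps_0\log(ep/s_0)/n$. The lower bound holds even if every marginal is standard normal.*

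### 4.3 Testing Differential Covariance Matrices

No rescaling is needed for covariances, and the rate is determined for all pairs of sample sizes satisfying (2).

**Proposition 4.3.** *In (1), replace $R_1,R_2$ by covariance matrices with diagonal entries at most one. For Gaussian samples, $\rho_*^2\asymp\psi(N)$.*

## References

Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. *Statist. Sinica* 28.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131.

Cai, T. T., Liu, W. and Xia, Y. (2013). Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings. *J. Amer. Statist. Assoc.* 108.

Cai, T. T. and Zhang, A. (2016). Inference for high-dimensional differential correlation matrices. *J. Multivariate Anal.* 143. arXiv:1408.5907.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

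Chang, J., Zhou, W., Zhou, W.-X. and Wang, L. (2017). Comparing large covariance matrices under weak conditions on the dependence structure and its application to gene clustering. *Biometrics* 73.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Ann. Statist.* 43.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49.

Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific J. Math.* 10.

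Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40.

Sen, P. (2011). Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding. arXiv:1109.0802.

Shu, H. and Zhu, T. (2026). High-dimensional two-sample covariance testing with null-preserving transformations. arXiv:2610.11249.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

Zhou, C., Han, F., Zhang, X. and Liu, H. (2019). An extreme-value approach for testing the equality of large U-statistic based correlation matrices. *Bernoulli* 25.

## Appendix: Proofs

We use the following inequality of Carbery and Wright (2001). If $Q$ is a polynomial of degree at most four in a Gaussian vector and $\mathbb E|Q|>0$, then $P(|Q|\le x\,\mathbb E|Q|)\le Cx^{1/4}$ for all $x>0$, with an absolute constant. Integration gives an absolute constant $C_0$ such that

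$$\mathbb E\big(|\mathbb EQ|/|Q|\big)^{1/8}\le C_0. \tag{5}$$

### Proof of Theorem 3.1

For $m\in\{n,N\}$ and $n_0$ large, the tuning parameters satisfy

$$k\le n^{1/3},\qquad p\delta^{k/2}\le s,\qquad \delta\log(p/s)\le k,\qquad r^2:=ps\tau^2\le C\psi(m). \tag{6}$$

The first three bounds follow from the definitions and $s\ge s_0$. For the last, we have $r^2\le2ps_0\tau^{2-q}$. If the minimum defining $\psi(m)$ is $p^2/n$, then $p/s_0\le n$, so $k\le80$ and $r^2\le80p^2/n$.

We need three lemmas, which are proved afterwards.

**Lemma A.1.** *If the standardized coordinates satisfy $\mathbb Ee^{Y_i^2/4}\le2$, then for every integer $1\le K\le p^2$,*

$$\mathbb E\|\hat R_t-R_t\|_{(K)}^2\le CK\log(ep^2/K)/n.$$

**Lemma A.2.** *Run Step 2 on at least $cm$ independent $N(0,S)$ observations, where $\max_iS_{ii}\le1$. Always $\|W\|\le1$ and $|\mathcal I|\ge(1-\delta)p$. With probability at least $1-1/m$, the following also hold.*

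*(a) If $M$ has at most $s$ nonzero entries in each row and column, then $\|WMW^\top-M\|_F\le\|M\|_F/2$.*

*(b) For all $x\in\mathbb R^p$ and $0\preceq S'\preceq S$, we have $\|(WS'x)_{\mathcal I}\|_k\le Cs^{1/k}(x^\top S'x)^{1/2}$.*

Let $\mathcal A_1$ be the event that

$$\max_t\|e_t\|_\infty\le n^{-1/4},\qquad \|e_1\|_2^2+\|e_2\|_2^2\le Cp/n.$$

Define

$$E_1=I_p-B_2B_1^{-1},\qquad E_2=I_p-B_1B_2^{-1},\qquad \beta_j^2=\sum_{t=1}^2w_j^\top E_tS_tE_tw_j.$$

**Lemma A.3.** *Conditionally on Steps 1 and 2, on $\mathcal A_1$,*

$$\mathbb E\sum_jh_j^2\le Cp,\qquad \mathbb E\sum_j\beta_j^kh_j^{2-k}\le p(C\tau)^k.$$

**1. The good event.** Each coordinate of $e_t$ has the law of $\nu/\chi^2_\nu-1$ with $\nu\asymp n$. Chi-square tail bounds, (2) and Markov's inequality give $P(\mathcal A_1^c)\le\gamma/16$ for suitable constants.

Let $\mathcal A_2$ be the event in Lemma A.2. Let $\mathcal A_3$ be the event that the two sums in Lemma A.3 satisfy the stated bounds, with larger constants. Let $\mathcal A_4$ be the event that $\|\hat R_1-\hat R_2-D\|_{(K)}\le Cr$. It is automatic if $K=0$. Otherwise Lemma A.1 controls its probability, because (6) gives

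$$K\log(ep^2/K)\le2\delta ps\log\{ep/(2\delta s)\}\le Cpsk.$$

We may thus choose the constants so that all four events hold with probability at least $1-\gamma/4$.

**2. The effect of the scale errors.** Work on $\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$. Define

$$\|M\|_\omega=\Big(\sum_{i,j\in\mathcal I}\omega_{ij}|M_{ij}|^k\Big)^{1/k},\qquad \Delta=W(S_1-S_2)W^\top.$$

Direct multiplication shows that

$$\Delta=WB_1DB_2W^\top+\Xi,\qquad \Xi=WS_1E_1W^\top-WE_2S_2W^\top. \tag{7}$$

Apply Lemma A.2(b) with $S'=S_t/4$ and $x=E_tw_j$. The $j$th column of $WS_tE_tW^\top$, restricted to $\mathcal I$, has $\ell_k$ norm at most $Cs^{1/k}\beta_j$. Since $\omega$ is symmetric and $\omega_{ij}\le h_j^{2-k}$,

$$\|\Xi\|_\omega\le C\Big(s\sum_j\beta_j^kh_j^{2-k}\Big)^{1/k}\le C\tau(ps)^{1/k}. \tag{8}$$

**3. Two bounds for $U$.** Condition on Steps 1–3, and put $G_t=WS_tW^\top$. The covariance of entries $(i,j)$ and $(i',j')$ of $W\hat S_{ta}W^\top$ is

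$$\{(G_t)_{ii'}(G_t)_{jj'}+(G_t)_{ij'}(G_t)_{ji'}\}/\nu,$$

where $\nu\ge cn/k$ is the batch size. Let $\Gamma_{ij,i'j'}$ be the sum of these covariances over $t$. Independence of the batches gives

$$\mathbb EU^2=\sum_{i,j,i',j'\in\mathcal I}\omega_{ij}\omega_{i'j'}(\Delta_{ij}\Delta_{i'j'}+\Gamma_{ij,i'j'})^k.$$

By Minkowski's inequality and $\omega_{ij}\le1$,

$$(\mathbb EU^2)^{1/k}\le\|\Delta\|_\omega^2+C\tau^2\sum_t\|(G_t)_{\mathcal I\mathcal I}\|_k^2. \tag{9}$$

Next let $U_a$ be the conditional mean of $U$ given the first $a$ pairs of batches. Then $U_k=U$, and $U_0=\|\Delta\|_\omega^k$ because $k$ is even. Given the preceding batches, $U_a$ is a quadratic polynomial in Gaussian variables with mean $U_{a-1}$. If $U_0>0$, applying (5) successively yields $\mathbb E(U_0/|U|)^{1/8}\le C_0^k$. Hence

$$P\big(|U|^{1/k}<x\|\Delta\|_\omega\big)\le(C_0x^{1/8})^k. \tag{10}$$

**4. Type I error.** The proof of Lemma A.2 also gives $w_j^\top Sw_j\le2$ on $\mathcal A_2$. Part (b) with $x=w_j$ therefore implies $\|(G_t)_{\mathcal I\mathcal I}\|_k\le C(ps)^{1/k}$. Under $H_0$ we have $\Delta=\Xi$, so (8) and (9) give

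$$\mathbb EU^2\le\{C\tau(ps)^{1/k}\}^{2k}.$$

For $A$ large, the first inequality in (3) has conditional probability at most $\gamma/4$, and the second fails on $\mathcal A_4$. The type I error is at most $\gamma/2$.

**5. Type II error.** If $\|D\|_{(K)}>2Ar$, the test rejects on $\mathcal A_4$. Suppose that $\|D\|_{(K)}\le2Ar$.

Write $D=D'+D''$, where $D'$ keeps the entries of absolute value greater than $\tau$. Each row and column of $D'$ has at most $s$ nonzero entries, and

$$\|D''\|_F^2\le\min(ps_0\tau^{2-q},p^2\tau^2)\le r^2.$$

Let $\Omega=\operatorname{supp}(D')\cap(\mathcal I\times\mathcal I)$. At most $K$ nonzero entries of $D'$ lie outside $\Omega$. For any matrix $F$, Hölder's inequality bounds its restriction to $\Omega$ by

$$\|F_\Omega\|_F\le\|F\|_\omega\Big(\sum_{(i,j)\in\Omega}\max(h_i,h_j)^2\Big)^{1/2-1/k}\le C(ps)^{1/2-1/k}\|F\|_\omega, \tag{11}$$

since the sum is at most $2s\sum_jh_j^2$. In particular, $\|\Xi_\Omega\|_F\le Cr$ by (8).

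Put $M=B_1D'B_2$. Its entries are within a factor of two of those of $D'$. By (7) and Lemma A.2(a),

$$\|\Delta_\Omega\|_F\ge\|M_\Omega\|_F-\tfrac12\|M\|_F-Cr\ge\tfrac14\|D\|_F-(4A+C)r.$$

If $\|D\|_F\ge A'r$, then (11) gives $\|\Delta\|_\omega\ge c(A'/4-4A-C)\tau(ps)^{1/k}$. Choose $x$ in (10) with $C_0x^{1/8}\le\gamma/4$, and then choose $A'$ large. The test rejects with conditional probability at least $1-\gamma/4$, so the type II error is at most $\gamma/2$. Together with (6), this proves the first assertion.

**6. Known variances.** Now $B_t=I_p$, $\Xi=0$ and $h_j=1$. Lemma A.2 applies with $m=N$ and with $S$ the correlation matrix of the larger sample. Under $H_0$ we have $S_1=S_2=S$, so Part 4 is unchanged. Part 5 used Lemma A.2(b) only to bound $\Xi$, so it is unchanged too. $\square$

### Proof of Lemma A.1

Fix $i,j$ and standardize the two variables. Let $V$ be the largest absolute error among their sample covariance and their two sample variances. If $V\le1/2$, then $|\hat r_{ij}-r_{ij}|\le2V/(1-V)\le4V$, as in Cai and Zhang (2016). We set $\hat r_{ij}=0$ if it is undefined.

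Bernstein's inequality gives $P(V>x)\le Ce^{-cnx^2}$ for $0<x\le1/2$. Since $|\hat r_{ij}-r_{ij}|\le2$, it follows that $\mathbb E\exp\{cn(\hat r_{ij}-r_{ij})^2\}\le C$. By Jensen's inequality,

$$\exp\Big(\frac{cn}K\,\mathbb E\|\hat R_t-R_t\|_{(K)}^2\Big)\le\frac1K\sum_{i,j}\mathbb Ee^{cn(\hat r_{ij}-r_{ij})^2}\le\frac{Cp^2}K.\qquad\square$$

### Proof of Lemma A.2

The matrix $W$ is a product of orthogonal projections, so $\|W\|\le1$. The bound on $|\mathcal I|$ holds by construction.

In each round let $G=(g_{il})=WSW^\top$. The current batch is independent of $W$. By Bernstein's inequality and a union bound, with probability at least $1-1/m$, all rounds and entries satisfy

$$|\hat g_{il}-g_{il}|\le\eta(g_{ii}g_{ll})^{1/2},\qquad \eta=C\{T\log(pm)/m\}^{1/2}.$$

This is the event $\mathcal A_2$. Since $T\eta/\delta^2\le Cm^{-1/120}$, we may assume $74T\eta/\delta^2\le1$.

*Termination.* We use an energy decrement argument in the style of Frieze and Kannan (1999). Suppose that all $g_{ii}\le2$ at the start of a round. Then all entrywise errors are at most $2\eta$, and $\hat g_{ii}\le3$.

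Each selected set has $|J|\le2\lambda/\delta^2$. Let $\mu_J$ be the largest eigenvalue of $\hat G_{JJ}$. If $i_0$ is the index that produced $J$, the Cauchy–Schwarz inequality for $\hat G$ gives

$$\mu_J\ge\sum_{l\in J}\hat g_{i_0l}^2/\hat g_{i_0i_0}\ge\lambda/3.$$

For $i\in J$, the update replaces $g_{ii}$ by $x^\top Gx$, where $x$ is the $i$th column of $I_p-u_Ju_J^\top$. We have $x^\top\hat Gx=\hat g_{ii}-\mu_Ju_{J,i}^2\ge0$. Hence $u_{J,i}^2\le9/\lambda$ and $\|x\|_1\le1+|u_{J,i}||J|^{1/2}\le6/\delta$. Therefore

$$x^\top Gx\le g_{ii}-\mu_Ju_{J,i}^2+74\eta/\delta^2.$$

By induction, after every update,

$$g_{ii}+\sum_J\mu_Ju_{J,i}^2\le2\qquad\text{for all }i, \tag{12}$$

where the sum covers all sets used in updates so far. Summing over $i$ gives $\sum_J\mu_J\le2p$. A round that does not stop selects more than $\delta^3p/(2\lambda)$ sets, and so adds more than $\delta^3p/6$ to this sum. Thus one of the $T$ rounds stops.

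*Part (a).* We use an inequality for products of projections that also appears in Sen (2011). For an orthogonal projection $P$, the decomposition $x-PWx=(I_p-P)x+P(x-Wx)$ is orthogonal. Iterating gives $\|x-Wx\|_2^2\le\sum_J(u_J^\top x)^2$. If $x$ has at most $s$ nonzero entries, then (12) yields

$$\|x-Wx\|_2^2\le\|x\|_2^2\sum_{i\in\operatorname{supp}(x)}\sum_Ju_{J,i}^2\le\frac{6s}\lambda\|x\|_2^2=\frac{\|x\|_2^2}{16}.$$

Apply this to the rows and columns of $M$ in the identity $WMW^\top-M=W(MW^\top-M)+(WM-M)$.

*Part (b).* If $x^\top S'x=0$, then $S'x=0$. Otherwise normalize so that $x^\top S'x=1$, and put $y=WS'x$. By Cauchy–Schwarz, $(v^\top y)^2\le v^\top Gv$ for every $v$. In particular $y_i^2\le2$.

Let $F=\{i\in\mathcal I:|y_i|\ge z\}$, and let $v$ contain the signs of $y$ on $F$ and zeros elsewhere. In the final round no index of $\mathcal I$ meets the selection criterion, and $2\eta\le\delta$. Hence

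$$z^2|F|^2\le\sum_{i,l\in F}|g_{il}|\le2\delta|F|^2+\lambda^{1/2}|F|^{3/2}.$$

Thus $|F|\le4\lambda z^{-4}$ whenever $z^2\ge4\delta$. Using (6) and $k\ge40$,

$$\sum_{i\in\mathcal I}|y_i|^k\le p(4\delta)^{k/2}+4\lambda\int_0^{\sqrt2}kz^{k-5}\,dz\le C^ks.\qquad\square$$

### Proof of Lemma A.3

Let $H=e_1e_1^\top+e_2e_2^\top$, and put

$$a_{jd}=w_j^\top(S\circ H^{\circ d})w_j,\qquad \hat a_{jd}=w_j^\top(\hat S\circ\hat H_1\circ\cdots\circ\hat H_d)w_j.$$

All these matrices are positive semidefinite, by the Schur product theorem.

Each $\hat e_t$ is unbiased for $e_t$, so $\mathbb E\hat H_d\succeq H$. The batch sizes are at least $cn/k$ in the first group and $cn/(kL)$ in the others. Therefore

$$\operatorname{tr}\mathbb E\hat H_1\le Cp\tau^2,\qquad \max_i(\mathbb E\hat H_d)_{ii}\le2n^{-1/2}+CkL/n\le Cn^{-1/3}.$$

Independence and $\|W\|\le1$ give $\mathbb E\sum_j\hat a_{jd}\le Cp\tau^2(Cn^{-1/3})^{d-1}$. Summing with weights $(\log n)^{d-1}$ proves the first assertion.

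For the second, the diagonal of $E_1$ is $1-(1+e_2)^{1/2}(1+e_1)^{-1/2}$, with operations taken entrywise. Its power series has no constant term. It has $d+1$ monomials of degree $d$, with coefficients of absolute value at most one. The same holds for $E_2$.

Each monomial $x$ of degree $d$ satisfies $xx^\top\preceq H^{\circ d}$. The triangle inequality for the seminorm $x\mapsto\{w_j^\top(S\circ xx^\top)w_j\}^{1/2}$, together with $S_t\preceq4S$, gives

$$\beta_j^2\le8\Big(\sum_{d\ge1}(d+1)a_{jd}^{1/2}\Big)^2\le C\sum_{d\ge1}2^da_{jd}.$$

Since $a_{jd}\le p(2n^{-1/2})^d$, the terms with $d>L$ sum to at most $1/n\le\tau^2$. Omitting terms with $a_{jd}=0$, we obtain

$$\frac{\beta_j^2}{\tau^2h_j^2}\le C+C\sum_{d=1}^L\frac{2^d}{(\log n)^{d-1}}\,\frac{a_{jd}}{\hat a_{jd}}. \tag{13}$$

Let $\bar Q$ be the average of $8k$ independent copies of a nonnegative Gaussian polynomial of degree at most four, with mean $\mu>0$. The arithmetic–geometric mean inequality and (5) give $\mathbb E(\mu/\bar Q)^k\le C_0^{8k}$.

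Pass from $a_{jd}$ to $\hat a_{jd}$ by replacing the $d+1$ factors one at a time. Given the earlier replacements, each new value is an average of this form. Its conditional mean is at least the preceding value, because $\mathbb E\hat S=S$ and $\mathbb E\hat H_a\succeq H$. Hence

$$\{\mathbb E(a_{jd}/\hat a_{jd})^k\}^{1/k}\le C_0^{8(d+1)}.$$

For $n_0$ large, the left side of (13) therefore has $L_k$ norm at most $C$. This gives $\mathbb E\beta_j^kh_j^{2-k}\le C^k\tau^{k-2}\beta_j^2$. Finally,

$$\sum_j\beta_j^2\le\sum_t\operatorname{tr}(E_tS_tE_t)\le Cp/n\le Cp\tau^2.\qquad\square$$

### Proof of Theorem 3.2

By symmetry, assume $n_1=n$. Write $\|\mu\|_{\rm var}$ for the total variation norm of a signed measure, normalized so that a probability measure has norm one.

**Lemma A.4.** *Let $b\ge2$ be an integer, let $0<c_0\le1/16$, and let $\varepsilon>0$ satisfy*

$$\varepsilon^2\le c_0\min(1,\ell/n),\qquad \ell=1+\Big\lfloor\frac{\log b}{6\log(8N^2)}\Big\rfloor.$$

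*There are correlation matrices $R_1^\circ,R_2^\circ$, of dimension at most $16b$, with the following properties. Their difference is $\varepsilon$ times the adjacency matrix of a matching with $b$ edges. If $P_1$ and $P_0$ are the laws of centered Gaussian samples with covariances $(R_1^\circ,R_2^\circ)$ and $(R_2^\circ,R_2^\circ)$, after a uniformly random relabelling of the variables common to both samples, then*

$$\|P_1-P_0\|_{\rm var}\le18b^{-1/6}+4c_0^{1/2}.$$

Choose $b_0$ and $c_0$ so that this bound is at most $1-\gamma$ for $b\ge b_0$. Every test between $P_0$ and $P_1$ then has total error at least $(1+\gamma)/2>\gamma$.

Suppose $p\ge16b_0$. Put $\kappa=\kappa(N)\le n$ and, within this proof,

$$s=\min\Big\{\big\lfloor s_0(\kappa/n)^{-q/2}\big\rfloor,\Big\lfloor\frac p{16b_0}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac p{16s}\Big\rfloor.$$

Then $s\ge1$, $b\ge b_0$ and $b\ge p/(32s_0\sqrt n)$. The last bound implies $\kappa\le C\ell$. So the lemma applies with $\varepsilon^2=c\kappa/n$ for a small $c\le1$.

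Repeat each variable $s$ times, and append independent standard normal variables to reach dimension $p$. This cannot increase the distance between the two laws. Each row of the new difference $D$ has at most $s$ nonzero entries, all equal to $\varepsilon$, and $s\varepsilon^q\le s_0$. Moreover,

$$\|D\|_F^2=2bs^2\varepsilon^2\ge cps\kappa/n\ge c\psi(N).$$

Maximal errors dominate errors averaged over relabellings, so $\rho_*^2\ge c\psi(N)$.

If $p<16b_0$, then $\psi(N)\le C/n$. Take $R_2=I_p$, and let $R_1$ have a single nonzero correlation $c/\sqrt n$. The Kullback–Leibler divergence from the null is $-(n/2)\log(1-c^2/n)\le c^2$, and Pinsker's inequality completes the proof. $\square$

### Proof of Lemma A.4

Regard each variable as a row in $\mathbb R^N$, whose first $n$ coordinates come from the first sample. For signed measures $\mu$ on $i$ rows and $\mu'$ on $j$ rows, let $\mu\mu'$ be the average of $\mu\otimes\mu'$ over all orderings of the $i+j$ rows. This product is bilinear, commutative and associative, and $\|\mu\mu'\|_{\rm var}\le\|\mu\|_{\rm var}\|\mu'\|_{\rm var}$. We use it as convolution is used in the operator method of Le Cam (1960).

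Let $\phi=N(0,I_N)$, and let $f_\alpha$, $\alpha\in\mathbb N_0^N$, be its orthonormal Hermite polynomials. Suppose that $f$ has mean zero under $\phi$, and that the symmetric kernel $Q(x,y)$ has mean zero in each argument. Then

$$\|\phi^b(f\phi)\|_{\rm var}\le b^{-1/2}\|f\|_{L_2},\qquad \|\phi^{2b}(Q\,\phi\otimes\phi)\|_{\rm var}\le b^{-1}\|Q\|_{L_2}. \tag{14}$$

Indeed, the densities of these measures are averages of $b+1$ and $\binom{2b+2}2$ orthogonal terms, respectively.

**1. The baseline.** Set $\theta=1/(8N)$, $a=\lceil b^{1/3}\rceil$ and $v=\lceil b^{2/3}\rceil$. For $z\in\mathbb R^N$, let $\nu_z=N(\sqrt\theta z,(1-\theta)I_N)$. Mehler's formula gives

$$\frac{d\nu_z}{d\phi}=\sum_\alpha\theta^{|\alpha|/2}f_\alpha(z)f_\alpha,\qquad \chi(z):=\Big\|\frac{d\nu_z}{d\phi}-1\Big\|_{L_2}^2\le(1-\theta^2)^{-N/2}e^{\theta\|z\|_2^2}.$$

Hence $\int\chi^2\,d\phi\le(1-\theta^2)^{-N}(1-4\theta)^{-N/2}\le4$. Define

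$$M_\alpha=\int f_\alpha(z)\,\nu_z^a\,\phi(dz),\qquad \Pi=M_0^v\,\phi^{2b+a-1}.$$

Here $M_0$ is the law of a module of $a$ variables with common correlation $\theta$ in both samples. Thus $\Pi$ describes $v$ independent modules shuffled among independent variables.

**2. The modules mask low degrees.** Let $\alpha\ne0$. By symmetry,

$$M_0^vM_\alpha=\int\Big(\frac1{v+1}\sum_{i=1}^{v+1}f_\alpha(z_i)\Big)\nu_{z_1}^a\cdots\nu_{z_{v+1}}^a\,\phi(dz_1)\cdots\phi(dz_{v+1}),$$

so $\|M_0^vM_\alpha\|_{\rm var}\le v^{-1/2}$. We also have the algebraic identity

$$\nu_z^a=\phi^a+a\phi^{a-1}(\nu_z-\phi)+(\nu_z-\phi)^2\sum_{j=0}^{a-2}(j+1)\phi^j\nu_z^{a-2-j}.$$

Multiply it by $f_\alpha(z)M_0^v\phi^{2b}$ and integrate against $\phi(dz)$. The left side has norm at most $v^{-1/2}$. On the right, the first term vanishes and the second becomes $a\theta^{|\alpha|/2}\,\Pi\,(f_\alpha\phi)$.

For the third term, (14) gives

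$$\|\phi^{2b}(\nu_z-\phi)^2\|_{\rm var}\le\|\phi^b(\nu_z-\phi)\|_{\rm var}^2\le\chi(z)/b.$$

Its integral therefore has norm at most $(a^2/2b)\int|f_\alpha|\chi\,d\phi\le a^2/b$. It follows that

$$\|\Pi\,(f_\alpha\phi)\|_{\rm var}\le\theta^{-|\alpha|/2}\Big(\frac1{a\sqrt v}+\frac ab\Big)\le3\theta^{-|\alpha|/2}b^{-2/3}. \tag{15}$$

The modules have improved the power $b^{-1/2}$ in (14) to $b^{-2/3}$.

**3. One planted pair.** Let $\Lambda$ be the law of two standard Gaussian rows with correlation $\varepsilon$ in the first $n$ coordinates and zero in the others. Let $\alpha$ now range over multi-indices supported on those $n$ coordinates. By Mehler's formula,

$$\Lambda-\phi^2=\sum_{1\le|\alpha|<\ell}\varepsilon^{|\alpha|}(f_\alpha\phi)^2+Q\,\phi\otimes\phi,\qquad Q=\sum_{|\alpha|\ge\ell}\varepsilon^{|\alpha|}f_\alpha\otimes f_\alpha.$$

The assumption on $\varepsilon$ gives

$$\|Q\|_{L_2}^2=\sum_{j\ge\ell}\binom{n+j-1}j\varepsilon^{2j}\le\sum_{j\ge\ell}\{e\varepsilon^2(1+n/j)\}^j\le\sum_{j\ge1}(2ec_0)^j\le16c_0. \tag{16}$$

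There are at most $N^j$ multi-indices of degree $j$. Apply (15) twice to each low-degree term, and apply (14) to $Q$. This yields

$$\|\Pi^2(\Lambda-\phi^2)\|_{\rm var}\le9b^{-4/3}\sum_{j=1}^{\ell-1}(8N^2)^j+\frac{4c_0^{1/2}}b\le\frac{18b^{-1/6}+4c_0^{1/2}}b. \tag{17}$$

**4. All pairs.** Set $P_0=\Pi^2\phi^{2b}$ and $P_1=\Pi^2\Lambda^b$. These laws have the required form, and their number of rows is $2(av+2b+a-1)+2b\le16b$. Finally,

$$P_1-P_0=\Pi^2(\Lambda-\phi^2)\sum_{j=0}^{b-1}\Lambda^j\phi^{2(b-1-j)},$$

so its norm is at most $b$ times the bound in (17). $\square$

### Proof of Proposition 4.1

For the upper bound, use Steps 1 and 4 with $k=2$, $W=I_p$, all indices and $\omega_{ij}=1$. Every row of $R_1$ and $R_2$ has squared Euclidean norm at most $2s_0$. On $\mathcal A_1$ it follows from (7) that

$$\|S_t\|_F^2\le Cps_0,\qquad \|\Xi\|_F^2\le Cps_0/n,\qquad \|\Delta\|_F\ge\|D\|_F/2-\|\Xi\|_F.$$

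Reject when $|U|>Aps_0/n$. For $A$ large, (9) controls the type I error. Then (10) controls the type II error when $\|D\|_F^2\ge Cps_0/n$.

For the lower bound, omit the modules from Lemma A.4 and take $\ell=1$ and $\varepsilon^2=c_0/n$. By (14), (16) and the same telescoping sum,

$$\|\phi^{2b}\Lambda^b-\phi^{4b}\|_{\rm var}\le4c_0^{1/2}\qquad\text{for every }b\ge1. \tag{18}$$

For $p\ge4$, put $s=\min(\lfloor s_0\rfloor,\lfloor p/4\rfloor)$ and $b=\lfloor p/(4s)\rfloor$. Repeat each variable $s$ times and pad to dimension $p$. Then $\|D\|_F^2\ge cps_0/n$, and the correlation matrix of the larger sample has at most $s$ nonzero entries per row. This proves the claim if $n_1\le n_2$.

If $n_2<n_1$, the matching lies in $R_2$, whose rows have up to $2s$ nonzero entries. For $s_0\ge2$, it suffices to replace $\lfloor s_0\rfloor$ by $\lfloor s_0/2\rfloor$. For $p<4$, the two-point argument in Theorem 3.2 applies in both cases.

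The remaining case, $n_2<n_1$ with $s_0<2$, can force $R_2=I_p$, and then the smaller sample is irrelevant. The lower bound of Proposition 4.1, and the comparison following it, are asserted only when $n_1\le n_2$ or $s_0\ge2$, or, with constants depending on the ratio, when $n_1\asymp n_2$. In the last case, apply (18) with $n_1$ in place of $n$. $\square$

### Proof of Proposition 4.2

With $K=p\lfloor s_0\rfloor$, we have $\|D\|_{(K)}=\|D\|_F$. By Lemma A.1, a test based on $\|\hat R_1-\hat R_2\|_{(K)}$ attains the upper bound.

The lower bound uses the classical noisy parity model. Assume $n_1=n$ by symmetry. Let $s=\min(\lfloor s_0\rfloor,\lfloor p/2\rfloor)$, and let $P=2^d\ge2$ be the largest power of two not exceeding $p/s$. For $i\in\mathbb F_2^d$, put $Y_i=g(-1)^{z\cdot i}$, where $g\sim N(0,1)$ is independent of $z\in\mathbb F_2^d$. The marginals are standard normal, and $\operatorname{var}(Y_iY_j)\ge2$.

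Under the null, and in the second sample, let $z$ be uniform. The correlation matrix is then the identity. Under the alternative, draw $h\ne0$ uniformly once, and give $z$ in the first sample the density $1+\varepsilon(-1)^{z\cdot h}$ with respect to the uniform law. Then $d_{ij}=\varepsilon1\{i+j=h\}$.

With $\varepsilon^2=c\log P/n$ and $c\le1$, orthogonality of characters bounds the chi-square divergence of the mixture from the null by

$$\frac{(1+\varepsilon^2)^n-1}{P-1}\le\frac{P^c-1}{P-1}\le c.$$

Repeat each variable $s$ times and pad with independent standard normals. The resulting difference satisfies $\|D\|_F^2=Ps^2\varepsilon^2\ge cps_0\log(ep/s_0)/n$. $\square$

### Proof of Proposition 4.3

The lower bound follows from Theorem 3.2, whose distributions have unit variances.

For the upper bound, apply $\Psi_A^0$ without rescaling, and use sample covariances in the second statistic of (3). The proof of Lemma A.1 applies to the absolute covariance errors truncated at one. With probability at least $1-Cp^2e^{-cn}$, no error exceeds one, so $\mathcal A_4$ is controlled as before. The rest of the known-variance proof of Theorem 3.1 uses only that the diagonal entries are at most one. $\square$
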